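\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=red,urlcolor=blue,citecolor=blue]{hyperref}
\biboptions{authoryear}

\def\S{\mathcal{S}}
\def\X{\mathcal{X}}
\def\Ex{\mathbb{E}}
\def\d{{\rm d}}
\def\tmin{t^{\rm min}}
\def\tmax{t^{\rm max}}
\def\tobs{t^{\rm obs}}
\def\qmax{Q^{\rm max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[theorem]
\newtheorem{proposition}{Proposition}[theorem]
\newproof{proof}{Proof}
\newproof{proofmain}{Proof of Theorem \ref{th: main}}
\newdefinition{remark}{Remark}[theorem]

\begin{document}
\journal{}

\begin{frontmatter}
\title{A short proof of geometric ergodicity of Rao and Teh's algorithm for Markov jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{MN15} proved that the sampler of \citet{RT13} for hidden Markov jump processes is
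geometrically ergodic. We give a simpler proof under the same hypotheses. The likelihood may
vanish, but its average over the skeleton is bounded away from zero on all the grids that the
sampler can visit. As a result, both the drift and the small set condition follow from short
computations under the prior.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A Markov jump process (MJP) describes a system that moves between discrete states at random
times, as in chemical kinetics or genetics. When the data are a few noisy readings of the state,
the posterior law of the path is usually explored by simulation. A standard tool for this is the
Gibbs sampler of \citet{RT13}.

Its geometric ergodicity was proved by \citet{MN15}, who showed that the number of jumps
satisfies a drift condition and has small sublevel sets. For the drift they count the jumps of a
Markov chain pinned at two times, and then at several. For the small sets they construct a
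particular skeleton and compatible jump times, and track the event that the sampler produces them.
A second proof \citep{MN17} also covers inhomogeneous processes and state-dependent thinning,
which we do not treat. It gets the drift from the backward transition probabilities of the
conditioned chain at indices far from the observations, and keeps the construction of a skeleton.
\citet{ZR17} study a related sampler with unknown parameters.

We use the same drift function and the same small sets as Miasojedow and Niemiro, but we need
neither the analysis of a conditioned chain nor the construction of a skeleton. Those authors
remarked that a strictly positive likelihood would allow a much simpler proof, at the price of
excluding cases such as noiseless observations. Our point is that no such assumption is needed.
On every usable grid of potential jump times, the posterior is at most a fixed multiple of the
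prior (Lemma~\ref{lem: Z}). One exponential moment under the prior then gives the drift, and one
inequality between Poisson densities gives the small sets.

Sections~\ref{sec:hidden} and~\ref{sec:rao} fix the notation for the model and the sampler.
Section~\ref{sec:main} contains the theorem and its proof.

\section{Hidden Markov jump processes}\label{sec:hidden}

Let $\S$ be a finite set. A trajectory is a right continuous function
$X\colon[\tmin,\tmax]\to\S$ whose set of jump times $J(X)$ is finite. The prior is the law of the
homogeneous MJP with initial distribution $\nu$ and intensities $Q(s,s')$, $s\neq s'$. We put
$Q(s)=\sum_{s'\neq s}Q(s,s')$ and $\qmax=\max_s Q(s)$.

Data $Y_1,\ldots,Y_k$ are collected at fixed times $\tmin\leq\tobs_1<\cdots<\tobs_k\leq\tmax$.
Writing $L_j(s)=L_j(Y_j|s)$, the likelihood is
\[
 L(X)=\prod_{j=1}^k L_j(X(\tobs_j)).
\]
The posterior $\Pi$ has density proportional to $L$ with respect to the prior. For it to exist,
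the prior mean of $L$ must be positive, which we assume throughout. Constant factors do not
matter, so we take $0\leq L_j\leq1$. The value $0$ is allowed.

\section{Uniformization and Rao and Teh's algorithm}\label{sec:rao}

Fix $\lambda>\qmax$ and define a stochastic matrix by $P(s,s')=Q(s,s')/\lambda$ for $s\neq s'$ and
\[
 P(s,s)=1-Q(s)/\lambda\ \geq\ \eta:=1-\qmax/\lambda>0.
\]
A \emph{grid} is a finite set $T=\{T_1<\cdots<T_n\}\subset(\tmin,\tmax]$. Run a Markov chain
$S_0,\ldots,S_n$, the \emph{skeleton}, with initial distribution $\nu$ and transition matrix $P$.
Let $K_T$ be the law of the trajectory that starts in $S_0$ and moves to $S_i$ at time $T_i$.
Points with $S_i=S_{i-1}$ are called \emph{virtual} jumps. Let $\Lambda$ be the law of the Poisson
process of rate $\lambda$ on $(\tmin,\tmax]$. Uniformization \citep{J53} states that the prior
equals $\int K_T\,\Lambda(\d T)$.

The marginal likelihood of a grid is
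\[
 Z(T)=\int L\,\d K_T\ \leq\ 1.
\]
In this notation one step of the sampler reads as follows.

\begin{algorithm}[H]
 \caption{Transition from $X$ to $X'$.}
 \begin{algorithmic}
  \STATE (V) Draw a Poisson process $V$ of rate $\lambda-Q(X(t))$ and put $T'=J(X)\cup V$.
  \STATE (S) Draw $X'$ from $L(X')K_{T'}(\d X')/Z(T')$.
 \end{algorithmic}
\end{algorithm}

In practice stage (S) draws the skeleton by forward filtering and backward sampling, and then
drops the virtual jumps. We denote the transition kernel by $A$. The two stages sample the two
conditional distributions of the joint law proportional to $L(X)K_T(\d X)\Lambda(\d T)$, so $\Pi$
is invariant for $A$ \citep{RT13}.

If $J(X)\subset T$, then adding a new point $u$ to the grid $T$ multiplies the probability of the
trajectory $X$ by $P(X(u),X(u))\geq\eta$. Hence, for any grids $T$ and $U$,
\begin{equation}\label{eq: insert}
 K_{T\cup U}\geq\eta^{|U|}K_T .
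\end{equation}

The state space of the chain is $\X=\{X: Z(J(X))>0\}$. This is exactly the set of trajectories
from which the algorithm is defined: the condition is necessary because $V$ may be empty, and
sufficient by \eqref{eq: insert}. The set $\X$ contains every trajectory with positive likelihood
whose initial state and jumps are allowed by $\nu$ and $Q$. So it carries $\Pi$ and contains
every output of stage (S).

\section{Main result}\label{sec:main}

\begin{theorem}[Miasojedow and Niemiro]\label{th: main}
Let $Q$ be irreducible and $\lambda>\qmax$. There are $\gamma<1$ and a finite function $M$ such
that, for all $X\in\X$ and all $m$,
\[
 \Vert A^m(X,\cdot)-\Pi(\cdot)\Vert_{\rm tv}\leq\gamma^m M(X).
\]
One can take $M(X)=C(1+|J(X)|)$ with a constant $C$.
\end{theorem}

The proof needs one auxiliary fact.

\begin{lemma}\label{lem: Z}
There is $z>0$ such that every grid $T$ has either $Z(T)=0$ or $Z(T)\geq z$.
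\end{lemma}

\begin{proof}
Let $n_j$ be the number of points of $T$ in $(\tobs_{j-1},\tobs_j]$, where $\tobs_0=\tmin$. Then
\[
 Z(T)=\sum_{s_0,\ldots,s_k}\nu(s_0)\prod_{j=1}^k P^{n_j}(s_{j-1},s_j)L_j(s_j).
\]
Since $P$ is irreducible with positive diagonal, each of the finitely many sequences
$(P^n(s,s'))_{n\geq0}$ has a positive limit. So there is $\varepsilon>0$ such that each of the
numbers $\nu(s)$, $L_j(s)$, $P^n(s,s')$ is either $0$ or at least $\varepsilon$. Any nonzero term
of the sum is then at least $z=\varepsilon^{2k+1}$. \qed
\end{proof}

Thus stage (S) always samples from a law bounded by $z^{-1}K_{T'}$. Applying this bound directly
to the number of jumps would lose the contraction, because $z^{-1}$ may be large. We apply it to
an exponential moment, where it costs only an additive constant.

\begin{proposition}\label{pr: drift}
Let $q=\log_2(2-\eta)<1$. There is $c<\infty$ such that
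$\Ex(|J(X')|\mid X)\leq q|J(X)|+c$ for all $X\in\X$.
\end{proposition}

\begin{proof}
Under $K_{T'}$, each of the $|T'|$ steps of the skeleton is a true jump with probability at most
$1-\eta$, whatever the past. Each step therefore multiplies the mean of
$2^{\text{number of jumps}}$ by at most $\eta+2(1-\eta)=2-\eta$. By Jensen's inequality and
Lemma~\ref{lem: Z},
\[
 2^{\Ex(|J(X')|\,\mid\,T')}\leq\Ex\bigl(2^{|J(X')|}\mid T'\bigr)
 \leq\frac1z\int 2^{|J|}\,\d K_{T'}\leq\frac{(2-\eta)^{|T'|}}{z}.
\]
Taking logarithms gives $\Ex(|J(X')|\mid T')\leq q|T'|+\log_2(1/z)$. It remains to average over
$T'$ and use $\Ex(|T'|\mid X)\leq|J(X)|+\lambda(\tmax-\tmin)$. \qed
\end{proof}

\begin{remark}
The coefficient $q=\log_2(1+\qmax/\lambda)$ depends only on the ratio $\qmax/\lambda$. The data
and the mixing speed of $P$ enter only through $c$. The devices used above have precedents.
Comparison with a reference law through a bounded density is familiar from \citet{HS87}.
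Exponentials of the number of points serve as drift functions for point process samplers
\citep{G99}. Convergence of $P^n$ is used by \citet{MN15} for the pinned chain, and by
\citet{ZR17} to compare the model on a dense grid with the continuous time model.
\end{remark}

\begin{proposition}\label{pr: small}
There is a nonzero finite measure $\Phi$ such that $A(X,\cdot)\geq\eta^{|J(X)|}\Phi(\cdot)$ for
all $X\in\X$.
\end{proposition}

\begin{proof}
The Poisson process $V$ of stage (V) has, with respect to $\Lambda$, the density
\[
 \exp\Bigl(\int_{\tmin}^{\tmax}Q(X(t))\,\d t\Bigr)
 \prod_{v\in V}\Bigl(1-\frac{Q(X(v))}{\lambda}\Bigr)\ \geq\ \eta^{|V|}.
\]
Together with $Z\leq1$ and $K_{J(X)\cup V}\geq\eta^{|J(X)|}K_V$, which is \eqref{eq: insert},
this gives
\[
 A(X,\d X')\ \geq\ \eta^{|J(X)|}\int\eta^{|V|}L(X')K_V(\d X')\,\Lambda(\d V)
 \ =:\ \eta^{|J(X)|}\,\Phi(\d X').
\]
The total mass of $\Phi$ is $\int\eta^{|V|}Z(V)\Lambda(\d V)\leq1$. It is positive because
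$\int Z\,\d\Lambda$ is the prior mean of $L$. \qed
\end{proof}

\begin{proofmain}
As in the earlier proofs, we conclude by the general drift and minorization theorem of Harris.
We use it in the following form \citep[Th.~1.2]{HM11}. Let $A$ be a Markov kernel and $W$ a
measurable function with values in $[0,\infty)$, such that $AW\leq qW+c$ with $0\leq q<1$ and
$0\leq c<\infty$. Suppose that, for some $h>2c/(1-q)$, the measures $A(x,\cdot)$ with $W(x)\leq h$
all dominate one nonzero measure. Then $A$ has a unique invariant probability $\mu$, and there are
$C<\infty$ and $\gamma<1$ with $\Vert A^m(x,\cdot)-\mu\Vert_{\rm tv}\leq C\gamma^m(1+W(x))$ for
all $x$ and $m$.

Take $W(X)=|J(X)|$. Proposition~\ref{pr: drift} is the first hypothesis.
Proposition~\ref{pr: small} gives the second for every $h$, with the measure $\eta^h\Phi$.
Since $\Pi$ is invariant, $\mu=\Pi$. \qed
\end{proofmain}

\end{document}
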